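# A SHORT CONVERGENCE PROOF FOR A CORRECTED SUBGRADIENT EXTRAGRADIENT ALGORITHM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong convergence theorem of Oyewole and Mewomo for split equilibrium and fixed point problems is false as stated: it fails on the real line for every choice of its step sizes $\gamma_k$. We prove a corrected theorem in reflexive Banach spaces. The faulty step is replaced by a Bregman projection onto a half-space, and the remaining steps are made consistent. The second Bregman function is assumed bounded and totally convex on bounded sets instead of injective, and the control sequences must also satisfy $\alpha_k/\beta_k\to0$. No other hypothesis is strengthened. The proof applies one three-point inequality to every step, and needs neither a boundedness lemma nor a division into cases.

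**Keywords.** Equilibrium problem; Split problem; Bregman distance; Halpern iteration; Strong convergence.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real reflexive Banach spaces $E_1$ and $E_2$, and let $L:E_1\to E_2$ be bounded and linear. For a bifunction $g$, write
$$EP(g)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}.$$
Given $\Theta:Q\times Q\to\mathbb R$, $B:Q\to E_2^*$ and a proper function $\varphi:Q\to\mathbb R\cup\{+\infty\}$, put
$$G(x,y)=\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),\qquad x,y\in\operatorname{dom}\varphi .$$
Let $GMEP$ be the set of $x\in\operatorname{dom}\varphi$ with $G(x,\cdot)\ge0$. For mappings $T$ and $S$, the problem is to find a point of
$$\Gamma=\{p\in EP(g)\cap Fix(T):\ Lp\in GMEP\cap Fix(S)\}.\tag{1.1}$$

Oyewole and Mewomo [1] approached (1.1) by combining the subgradient extragradient method [2], the adaptive step size of Yang and Liu [3], the Bregman setting of [4] and Halpern's iteration [5]. They treat the constraint in $E_2$ by the step
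$$w_k=\nabla f_1^*\big((1-\gamma_k)\nabla f_1(v_k)+\gamma_kL^*\nabla f_2((SK-I)Lv_k)\big),\tag{1.2}$$
where $f_1,f_2$ are convex functions and $K$ is the resolvent of $G$. Their main result [1, Theorem 3.9] asserts strong convergence to the Bregman projection of an anchor $u$ onto $\Gamma$.

**That statement is false, so it cannot be proved as printed.** Example 5.1 satisfies all of its hypotheses, yet the iterates stay at a point outside $\Gamma$, whatever the numbers $\gamma_k$ are. We prove instead Theorem 3.5, which has the same conclusion for the same problem, after the following corrections.

(a) Step (1.2) becomes a Bregman projection onto a half-space.

(b) The function $f_2$ is bounded and totally convex on bounded sets. In [1] it is continuous and injective, which forces $\dim E_2\le1$ (Remark 3.7).

(c) We require $\alpha_k/\beta_k\to0$. This is weaker than $\liminf\beta_k>0$, which the proof in [1] uses but does not assume. Example 5.2 shows that it cannot be dropped.

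(d) The order of the arguments of the Bregman distance, a factor $2$ and the domains of $g$ and $T$ are made consistent across the steps (Remarks 3.3 and 3.6).

The closest valid results that we know are the Halpern-type theorems of Nilsrakoo and Saejung [6] and of Aoyama, Kimura and Kohsaka [7]. The proof in [7] first bounds the iterates. It then uses the variational inequality of the projection, a subdifferential inequality for the anchor step, a uniform convexity lemma for the averaging step, and Maingé's lemma [8]. Saejung and Yotkaew [9] absorb the case analysis into a lemma on real sequences. Our proof needs none of these tools, nor the convexity of $\Gamma$. Each step is a minimization, and adding the resulting three-point inequalities gives a single recursion. The error term of this recursion supplies both the boundedness and the vanishing residuals exactly where they are needed.

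Several ingredients are borrowed. Moving the residual, divided by $\alpha_k$, into the error term is a device that we recall from the Hilbert space papers [10, 11]. Comparing distances to the anchor is customary in geodesic spaces [12]. Bregman projections onto separating half-spaces are used for split feasibility in [13], and half-spaces defined by comparing two Bregman distances appear, for instance, in [14].

## 2. Preliminaries

Let $E$ be a real reflexive Banach space and let $f:E\to\mathbb R$ be convex and Gâteaux differentiable. Its Bregman distance $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ is nonnegative and satisfies
$$D_f(x,z)=D_f(x,y)+D_f(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle.\tag{2.1}$$

We call $f$ *admissible* if it is also bounded and totally convex on bounded sets. Total convexity means that
$$\inf\{D_f(x,y):y\in M,\ \|x-y\|=\varepsilon\}>0$$
for every bounded $M$ and $\varepsilon>0$. An admissible function is continuous and strictly convex, and its gradient is bounded on bounded sets.

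The function $f$ is *supercoercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *uniformly Fréchet differentiable on bounded sets* if $D_f(y+te,y)/t\to0$ as $t\downarrow0$, uniformly for $\|e\|=1$ and $y$ in any bounded set.

A mapping $T$ is *Bregman quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and $D_f(p,Tx)\le D_f(p,x)$ for all $p\in Fix(T)$ and all $x$ in its domain. The mapping $I-T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

The next two lemmas are standard; see [15] for the first and [16, 17] for the second. We include their proofs.

**Lemma 2.1.** *Let $M\subset E$ be convex, and let $\Phi:M\to\mathbb R$ be such that $\Phi-f$ is convex. If $m$ minimizes $\Phi$ on $M$, then*
$$\Phi(m)+D_f(y,m)\le\Phi(y),\qquad y\in M.$$

*Proof.* Put $h=\Phi-f$. For $0<t\le1$,
$$0\le\Phi(m+t(y-m))-\Phi(m)\le t\,(h(y)-h(m))+f(m+t(y-m))-f(m).$$
Dividing by $t$ and letting $t\downarrow0$ gives $0\le h(y)-h(m)+\langle\nabla f(m),y-m\rangle$, which is the assertion. □

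**Lemma 2.2.** *Let $f$ be admissible and let $\{a_k\}$ be bounded. Then $D_f(a_k,b_k)\to0$ if and only if $a_k-b_k\to0$. If $f$ is uniformly Fréchet differentiable on bounded sets, these conditions imply $\nabla f(a_k)-\nabla f(b_k)\to0$.*

*Proof.* If $a_k-b_k\to0$, then $D_f(a_k,b_k)\le\langle\nabla f(a_k)-\nabla f(b_k),a_k-b_k\rangle\to0$.

Conversely, suppose that $\|a_k-b_k\|>\varepsilon$ for infinitely many $k$. For these $k$, let $b_k'$ be the point of $[a_k,b_k]$ at distance $\varepsilon$ from $a_k$. By (2.1) and the monotonicity of $\nabla f$, we have $D_f(a_k,b_k)\ge D_f(a_k,b_k')$. The right side is bounded away from zero by total convexity.

Finally, expanding $D_f(a_k+te,b_k)\ge0$ by (2.1) gives, for $t>0$,
$$t\,\|\nabla f(a_k)-\nabla f(b_k)\|\le D_f(a_k,b_k)+\sup_{\|e\|=1}D_f(a_k+te,a_k).$$
Divide by $t$, let $k\to\infty$, and then let $t\downarrow0$. □

From now on, $f_i:E_i\to\mathbb R$ are admissible, $D=D_{f_1}$ and $D_2=D_{f_2}$. We fix a closed convex set $X$ with $C\subset X\subset E_1$, on which $g$ and $T$ are defined. The choice $X=C$ gives the data of [1]. The choice $X=E_1$ permits its half-space step, whose output may leave $C$.

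**Assumption A.** The bifunction $g:X\times X\to\mathbb R$ has the following properties.

(A1) For $x,y\in C$, we have $g(x,x)=0$, and $g(x,y)\ge0$ implies $g(y,x)\le0$.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in X$,
$$\Delta(x,y,z):=g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y).$$

(A3) Each function $g(x,\cdot)$ is convex and lower semicontinuous.

(A4) The bifunction $g$ is jointly weakly sequentially continuous.

**Assumption B.** Both $\Theta$ and $B$ are monotone, so that $G(x,y)+G(y,x)\le0$. For some $r>0$, the mapping $K:E_2\to\operatorname{dom}\varphi$ is a resolvent of $G$:
$$G(Ky,z)+\tfrac1r\langle\nabla f_2(Ky)-\nabla f_2(y),z-Ky\rangle\ge0,\qquad y\in E_2,\ z\in\operatorname{dom}\varphi.\tag{2.2}$$

The resolvent already occurs in the hypotheses of [1, Theorem 3.9], and we likewise regard it as given. The further conditions imposed there on $\Theta$, $B$ and $\varphi$ will not be used.

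## 3. Main Results

Put $U=SK:E_2\to Q$. Besides Assumptions A and B, we assume the following throughout this section.

(H1) The functions $f_1,f_2$ are admissible, and $f_1$ is supercoercive and uniformly Fréchet differentiable on bounded sets.

(H2) The mappings $T:X\to X$ and $S:Q\to Q$ are Bregman quasi-nonexpansive for $f_1$ and $f_2$, respectively. Both $I-T$ and $I-U$ are demiclosed at zero, and $\Gamma\neq\emptyset$.

(H3) The numbers $\alpha_k,\beta_k\in(0,1)$ satisfy $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\limsup\beta_k<1$ and $\alpha_k/\beta_k\to0$.

**Lemma 3.1.** *We have $Fix(U)=GMEP\cap Fix(S)$, and $D_2(q,Uy)\le D_2(q,y)$ for all $q\in Fix(U)$ and $y\in E_2$.*

*Proof.* Take $q\in GMEP\cap Fix(S)$, which is nonempty by (H2). Since $G(Ky,q)\le-G(q,Ky)\le0$, inequality (2.2) gives $\langle\nabla f_2(Ky)-\nabla f_2(y),q-Ky\rangle\ge0$. By (2.1) and (H2),
$$D_2(q,Uy)+D_2(Ky,y)\le D_2(q,Ky)+D_2(Ky,y)\le D_2(q,y).$$
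Taking $y=q$ shows that $Uq=q$. Conversely, if $Uy=y$, the same inequality gives $Ky=y$. Then $Sy=y$, and $y\in GMEP$ by (2.2). □

**Algorithm 3.2.** Corrected subgradient extragradient algorithm

**Step 0:** Fix $u,x_0\in C$, $\mu_0>0$ and $\rho\in(0,1)$, and put $k=0$.

**Step 1:** With $\Phi_k=\mu_kg(x_k,\cdot)+D(\cdot,x_k)$, compute
$$y_k=\arg\min_C\Phi_k.$$

**Step 2:** Take a closed convex set $C_k$, with $C\subset C_k\subset X$, on which $y_k$ still minimizes $\Phi_k$. Compute
$$z_k=\arg\min_{C_k}\{\mu_kg(y_k,\cdot)+D(\cdot,x_k)\}.$$

**Step 3:** Compute
$$\begin{aligned}
v_k&=\arg\min_{E_1}\{\beta_kD(\cdot,z_k)+(1-\beta_k)D(\cdot,Tz_k)\},\\
w_k&=\arg\min_{H_k}D(\cdot,v_k),\qquad H_k=\{x\in E_1:D_2(Lx,ULv_k)\le D_2(Lx,Lv_k)\},\\
x_{k+1}&=\arg\min_{X}\{\alpha_kD(\cdot,u)+(1-\alpha_k)D(\cdot,w_k)\}.
\end{aligned}$$

**Step 4:** Put $d_k=D(y_k,x_k)+D(z_k,y_k)$ and $\Delta_k=\Delta(x_k,y_k,z_k)$, and let
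$$\mu_{k+1}=\begin{cases}\min\{\mu_k,\ \rho d_k/\Delta_k\},&\Delta_k>0,\\ \mu_k,&\Delta_k\le0.\end{cases}$$
Increase $k$ by one and return to Step 1.

**Remark 3.3.** (i) *The algorithm is well defined.* The choice $C_k=C$ is always allowed. With $\eta_k=\nabla f_2(ULv_k)-\nabla f_2(Lv_k)$, identity (2.1) gives
$$H_k=\{x:\langle L^*\eta_k,x-v_k\rangle\ge D_2(Lv_k,ULv_k)\}.$$
This set contains $\Gamma$ by Lemma 3.1, so it is a closed half-space or all of $E_1$. Each of the five objectives is $f_1$ plus a lower semicontinuous convex function. Hence it is coercive and strictly convex, has a unique minimizer, and falls under Lemma 2.1.

(ii) *Comparison with [1].* Our $\mu_k$ is the $2\lambda_k$ of [1]. Let $X=E_1$. The optimality condition in Step 1 provides $t_k\in\partial g(x_k,\cdot)(y_k)$ such that $n_k=\nabla f_1(x_k)-\mu_kt_k-\nabla f_1(y_k)$ is normal to $C$ at $y_k$. Since $-n_k\in\partial\Phi_k(y_k)$, the subgradient half-space $C_k=\{x:\langle n_k,x-y_k\rangle\le0\}$ is allowed in Step 2. Moreover, Step 3 reads
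$$\begin{aligned}
v_k&=\nabla f_1^*(\beta_k\nabla f_1(z_k)+(1-\beta_k)\nabla f_1(Tz_k)),\\
w_k&=\nabla f_1^*(\nabla f_1(v_k)+\gamma_kL^*\eta_k),\\
x_{k+1}&=\nabla f_1^*(\alpha_k\nabla f_1(u)+(1-\alpha_k)\nabla f_1(w_k)),
\end{aligned}$$
where $\gamma_k\ge0$ is a Lagrange multiplier. The first and third formulas are those of [1]. In Hilbert spaces with $f_i=\frac12\|\cdot\|^2$, we get $\gamma_k=\|\eta_k\|^2/(2\|L^*\eta_k\|^2)$ when $\eta_k\ne0$. This is a step size of the type in [18], and it does not involve $\|L\|$.

**Lemma 3.4.** *The sequence $\{\mu_k\}$ has a positive limit. With $\delta=(1-\rho)/2$, for $p\in\Gamma$ and all large $k$,*
$$D(p,z_k)+\delta d_k\le D(p,x_k).\tag{3.1}$$

*Proof.* By (A2), $\Delta_k\le cd_k$ with $c=\max\{c_1,c_2\}$. Thus the nonincreasing sequence $\{\mu_k\}$ is bounded below by $\min\{\mu_0,\rho/c\}$, and $\mu_k/\mu_{k+1}\to1$. Since $\mu_{k+1}\Delta_k\le\rho d_k$, we have $\mu_k\Delta_k\le(1-\delta)d_k$ for large $k$.

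Lemma 2.1 at $y_k$ and identity (2.1) give, for $y\in C_k$,
$$\begin{aligned}
\mu_k\big(g(x_k,y)-g(x_k,y_k)\big)&\ge D(y,y_k)+D(y_k,x_k)-D(y,x_k)\\
&=\langle\nabla f_1(x_k)-\nabla f_1(y_k),y-y_k\rangle.
\end{aligned}\tag{3.2}$$
By (A1), $g(y_k,p)\le0$, so Lemma 2.1 at $z_k$ gives
$$\mu_kg(y_k,z_k)+D(z_k,x_k)+D(p,z_k)\le D(p,x_k).\tag{3.3}$$
Combining (3.3) with (3.2) at $y=z_k$ yields
$$D(p,z_k)+d_k\le D(p,x_k)+\mu_k\Delta_k,\tag{3.4}$$
and (3.1) follows. □

**Theorem 3.5.** *Let $E_1,E_2$ be real reflexive Banach spaces, and let Assumptions A and B and (H1)–(H3) hold. Then $D(\cdot,u)$ has a unique minimizer $p=P_\Gamma^{f_1}u$ on $\Gamma$, and the sequence $\{x_k\}$ of Algorithm 3.2 converges strongly to $p$.*

*Proof.* By (A4), (H2) and Lemma 3.1, the set $\Gamma$ is weakly sequentially closed. Hence the coercive, weakly lower semicontinuous function $D(\cdot,u)$ has a minimizer $p$ on $\Gamma$. We show that $x_k\to p$, which also proves uniqueness.

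Apply Lemma 2.1 with $y=p$ to the three minimizations in Step 3, using $D(p,Tz_k)\le D(p,z_k)$ in the first:
$$\begin{aligned}
D(p,v_k)+\beta_kD(v_k,z_k)+(1-\beta_k)D(v_k,Tz_k)&\le D(p,z_k),\\
D(p,w_k)+D(w_k,v_k)&\le D(p,v_k),\\
D(p,x_{k+1})+\alpha_kD(x_{k+1},u)+(1-\alpha_k)D(x_{k+1},w_k)&\le\alpha_kD(p,u)+(1-\alpha_k)D(p,w_k).
\end{aligned}$$
Together with (3.1), these give, for large $k$,
$$D(p,x_{k+1})\le(1-\alpha_k)D(p,x_k)+\alpha_ke_k,\tag{3.5}$$
where
$$\begin{aligned}
e_k&=D(p,u)-D(x_{k+1},u)-\frac{1-\alpha_k}{\alpha_k}R_k,\\
R_k&=D(x_{k+1},w_k)+D(w_k,v_k)+(1-\beta_k)D(v_k,Tz_k)+\beta_kD(v_k,z_k)+\delta d_k.
\end{aligned}$$

We claim that $\limsup e_k\le0$. Otherwise there are $\varepsilon>0$ and a subsequence along which
$$D(x_{k+1},u)+\frac{1-\alpha_k}{\alpha_k}R_k\le D(p,u)-\varepsilon.\tag{3.6}$$
Along this subsequence, $\{x_{k+1}\}$ is bounded and $R_k=O(\alpha_k)$. By (H3), each of
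$$D(x_{k+1},w_k),\quad D(w_k,v_k),\quad D(v_k,Tz_k),\quad D(v_k,z_k),\quad D(z_k,y_k),\quad D(y_k,x_k)$$
tends to zero. Apply Lemma 2.2 to them from left to right. It follows that $x_{k+1},w_k,v_k,Tz_k,z_k,y_k,x_k$ are bounded and that their mutual differences tend to zero in norm. Along a further subsequence they have a common weak limit $q$, and $q\in C$ because $y_k\in C$. We check that $q\in\Gamma$.

- Since $z_k-Tz_k\to0$, we have $q\in Fix(T)$.
- Since $w_k\in H_k$, Lemma 2.2 gives $D_2(Lw_k,ULv_k)\le D_2(Lw_k,Lv_k)\to0$, and then $Lw_k-ULv_k\to0$. Thus $Lv_k-ULv_k\to0$, and so $Lq\in Fix(U)=GMEP\cap Fix(S)$.
- For fixed $y\in C$, the right side of (3.2) tends to zero by Lemma 2.2. As $\lim\mu_k>0$, condition (A4) gives $g(q,y)\ge g(q,q)=0$. Thus $q\in EP(g)$.

But (3.6) and weak lower semicontinuity give $D(q,u)\le D(p,u)-\varepsilon$, contrary to the choice of $p$. This proves the claim.

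We finish as in [19]. Given $\varepsilon>0$, for all large $k$ we have $e_k\le\varepsilon$, and therefore
$$D(p,x_{k+1})-\varepsilon\le(1-\alpha_k)\big(D(p,x_k)-\varepsilon\big).$$
Since $\sum\alpha_k=\infty$, iteration yields $\limsup D(p,x_k)\le\varepsilon$. Hence $D(p,x_k)\to0$, and $x_k\to p$ by Lemma 2.2. □

**Remark 3.6.** In [1], condition (A2) is printed with $c_2D(y,z)$, although the proof of its Lemma 3.5 uses $c_2D(z,y)$. Theorem 3.5 also holds under the printed condition, provided that Step 4 uses $\Delta_k=2\Delta(x_k,y_k,m_k)$, where $m_k=(y_k+z_k)/2$. Indeed, (2.1) gives
$$D(z_k,y_k)=D(z_k,m_k)+2D(m_k,y_k)+D(y_k,m_k)\ge D(y_k,m_k),$$
so $\Delta_k\le2cd_k$. The last expression in (3.2) is linear in $y-y_k$, so the choice $y=m_k$ gives
$$2\mu_k\big(g(x_k,m_k)-g(x_k,y_k)\big)\ge d_k-D(z_k,x_k).$$
By (A1) and (A3), $2g(y_k,m_k)\le g(y_k,z_k)$. These two inequalities and (3.3) give (3.4), and the rest of the proof is unchanged.

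**Remark 3.7.** If $\dim E_2\ge2$, two distinct points can be joined by two arcs that meet only at their ends. By the intermediate value theorem, no continuous $f_2:E_2\to\mathbb R$ is then injective. So the hypothesis of [1] allows only $\dim E_2\le1$.

On the line, every differentiable strictly convex function is admissible. Thus, among the differentiable functions allowed in [1], (H1) excludes only those that are not strictly convex. For these, (2.2) need not determine $K$: take $f_2(t)=t$ and $G=0$.

## 4. The Application

For $A:E_1\to E_1^*$, let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Corollary 4.1.** *Let $X=E_1$, $Q=E_2$, $G=0$, $K=I$ and $g(x,y)=\langle Ax,y-x\rangle$. Assume (H1)–(H3), and suppose that $D(x,y)\ge\frac\kappa2\|x-y\|^2$ for some $\kappa>0$. Let $A$ be Lipschitz continuous, weak-to-norm sequentially continuous, and pseudomonotone on $C$. Then Algorithm 3.2 converges strongly to the Bregman projection of $u$ onto*
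$$\{p\in VI(C,A)\cap Fix(T):Lp\in Fix(S)\}.$$

*Proof.* Assumption B, (A1), (A3) and (A4) are immediate. If $\ell>0$ is a Lipschitz constant of $A$, then
$$\Delta(x,y,z)=\langle Ax-Ay,z-y\rangle\le\frac\ell\kappa\big(D(y,x)+D(z,y)\big).$$
So (A2) holds, and Theorem 3.5 applies. □

## 5. The Examples

In both examples, $E_1=E_2=C=Q=X=\mathbb R$, $L=I$, $f_1(t)=t^2/2$, and $g,\Theta,B,\varphi$ all vanish. For strictly convex $f_2$, it follows that $K=I$. Also $y_k=z_k=x_k$, both in Algorithm 3.2 and in the algorithm of [1].

**Example 5.1** (Theorem 3.9 of [1] is false). Take
$$f_2(t)=\tfrac12\big(t+e^{t-1}\big),\qquad T=I,\qquad S\equiv2,\qquad u=x_0=1.$$
The function $f_2$ is a smooth, strictly convex homeomorphism of $\mathbb R$. The mappings $T$ and $S$ are continuous and Bregman quasi-nonexpansive, and $\Gamma=\{2\}$. All the hypotheses of [1, Theorem 3.9] hold, for example with $\alpha_k=1/(k+2)$ and $\beta_k=1/2$.

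If $x_k=1$, then $v_k=1$, and (1.2) gives
$$w_k=(1-\gamma_k)+\gamma_kf_2'(2-1)=1,\qquad x_{k+1}=\alpha_k+(1-\alpha_k)=1.$$
Hence $x_k=1\notin\Gamma$ for all $k$. This holds for **every** real sequence $\{\gamma_k\}$, including the one introduced in the proof of [1, Lemma 3.7].

The obvious small changes do not rescue the statement.

- The same computation works for $f_2(t)=t^2/2$.
- In [1, (3.17)], the last term of (1.2) is written as $-\gamma_kL^*\nabla f_2((I-SK)Lv_k)$. That variant stays at $-1$ when $S\equiv-2$ and $u=x_0=-1$.
- Suppose that the factor $1-\gamma_k$ is deleted from (1.2) and $\gamma_k\ge0$. For the original $f_2$ and $S$ we have $f_2'>0$, so $u=x_0=3$ gives $x_k\ge3$ for all $k$.

**Example 5.2** (the condition $\alpha_k/\beta_k\to0$ cannot be dropped). This example is in the spirit of Suzuki [20]. Take $f_2=f_1$, $S=I$, $T=-I$ and $u=1$, so that $\Gamma=\{0\}$. Let
$$\alpha_k=\beta_k=\begin{cases}(k+2)^{-1},&k\text{ odd},\\(k+2)^{-2},&k\text{ even}.\end{cases}$$
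These sequences satisfy the conditions of [1], and all of (H3) except its last condition. Algorithm 3.2 becomes
$$x_{k+1}=\alpha_k-(1-\alpha_k)(1-2\alpha_k)x_k.$$
For $s_k=(-1)^kx_k$, this reads
$$s_{k+1}-s_k=\alpha_k\big((-1)^{k+1}-(3-2\alpha_k)s_k\big).$$
Suppose that $s_k\to0$. Then the increments are eventually at least $\alpha_k/2$ for odd $k$, and they are absolutely summable over even $k$. Thus $s_k\to+\infty$, a contradiction. So $\{x_k\}$ does not converge to the solution.
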